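# The Price of Classical Links in Quantum Bandits: A Tight Bound for Convex Identification Problems with Per-arm Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak quantum oracles model a bandit whose $K$ arms belong to different providers. We ask how many more queries are needed when the providers exchange only classical messages than when they can entangle their machines. We treat every identification problem whose answers correspond to convex sets of mean vectors, including best arm, top $m$ arms and best path identification.

Let $\delta\le1/10$ and $L=\ln(1/\delta)$. Suppose that a $\delta$-correct entangled algorithm solves an instance with means in $[1/4,3/4]$ within a budget of $N_k\ge L$ queries to each arm $k$. We prove that one fixed non-adaptive algorithm, with no entanglement between arms, also solves it once the budgets are multiplied by $O(\sqrt{K/L}+\ln K)$. This factor is necessary, at every such $\delta$, for choosing between two paths. The largest advantage of entanglement under per-arm budgets therefore falls from $\sqrt K$ to $\ln K$ as the confidence grows, and no further.

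For a total budget allocated adaptively, we obtain bounds that are tight at constant error and for $L\ge K/\ln K$. We also show that, for gaps $\Delta_k\le1$ and as $\delta\to0$, the best path in any network can be identified with $O(L\ln K\sum_k\Delta_k^{-1})$ queries. On some networks the factor $\ln K$ is needed even with entanglement.

## 1 Introduction

Quantum processors are run by many independent operators, while the quantum networks that would join them are still under development (Wehner, Elkouss, and Hanson 2018). In this paper, we determine how much such a network can help a learner who must make a decision about the operators' devices.

In a quantum multi-armed bandit (Wan et al. 2023), arm $k\in\{1,\dots,K\}$ has an unknown mean $\mu_k$ and is accessed through a unitary

$$\textbf{(Weak quantum oracle)}\qquad \mathcal O_k:|0\rangle\mapsto\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle. \tag{1}$$

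X. Wang et al. (n.d.) identify the best arm with $\tilde O(\sum_k\Delta_k^{-1}\ln(1/\delta))$ such queries, where the $\Delta_k$ are the reward gaps. They motivate the model by network paths and quantum solvers that belong to different providers, among whom large-scale entanglement is implausible.

The weak oracle, however, only rules out a superposition of arm *indices*. It still lets the learner send parts of one entangled state through different arms. We therefore distinguish two kinds of algorithms.

- An **entangled** algorithm may act jointly on the registers of all providers.
- In a **local** algorithm, each provider has its own quantum computer, and all communication is classical.

Local algorithms are the ones that separate providers can run without a quantum network. With $L=\ln(1/\delta)$, we show that the price of being local is governed by

$$\gamma:=\sqrt{K/L}+\ln K. \tag{2}$$

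### 1.1 Contributions

In Section 3, we prove the lower bounds. If an entangled algorithm solves an instance within given per-arm budgets, then the answer must be stable under independent noise of a corresponding size (Theorem 1). On some networks, best path identification costs $\Omega(L\ln K\sum_k\Delta_k^{-1})$ queries as $\delta\to0$, even with entanglement (Theorem 2). Local algorithms need $\Omega(\gamma KL/\Delta)$ queries to choose between two disjoint paths with a small gap $\Delta$ (Theorem 3), while entangled algorithms need only $O(KL/\Delta)$ (Proposition 1).

In Section 4, we prove our main result (Theorem 4). For every convex identification problem, one non-adaptive local algorithm with budgets $O(\gamma N_k)$ solves every instance in $[1/4,3/4]^K$ that any entangled algorithm solves with budgets $N_k\ge L$. We then treat total budgets (Theorem 5) and give an elimination algorithm for best path identification that needs no knowledge of the gaps (Theorem 6).

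Table 1: Largest ratio of local to entangled query complexity, for means in $[1/4,3/4]$. The lower bounds follow from Theorem 3 and Proposition 1.

| Entangled algorithm | Lower bound | Upper bound |
|---|---|---|
| Convex problem, per-arm budgets $N_k\ge L$ | $\Omega(\sqrt{K/L}+\ln K)$ | $O(\sqrt{K/L}+\ln K)$ (Theorem 4) |
| Convex problem, total budget $Q\ge KL$ | $\Omega(\sqrt{K/L}+\ln K)$ | $O(K/L+\ln K)$ (Theorem 5a) |
| Any task, total budget, constant error | $\Omega(\sqrt K)$ | $O(\sqrt K)$ (Theorem 5b) |

### 1.2 Related Works

D. Wang et al. (2021) and X. Wang et al. (2025) study oracles that address several arms in superposition. That resource differs from the one studied here. Lower bounds proportional to $\ln(1/\delta)$ follow from growth estimates for trigonometric polynomials (Mande and de Wolf 2023; Liu, Li, and Lui 2026; Liu and Wang 2026). Hu, Hu, and Zhou (2026) prove an $\Omega(L\sum_k\Delta_k^{-1})$ bound for adaptive quantum best arm identification. Lemma 2 is a version of these results.

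The closest work on the advantage of entanglement concerns sensor networks. There, entanglement reduces the root-mean-square error for linear and analytic functions of $K$ phases by up to $\sqrt K$ (Proctor, Knott, and Dunningham 2018; Eldredge et al. 2018; Qian et al. 2019). Those variance bounds do not determine the dependence on $\delta$ and do not cover general identification problems.

We borrow several ideas. The gaps for combinatorial problems are those of S. Chen et al. (2014). Verifying a guessed answer follows Karnin (2016), and Theorem 1 concerns a quantity similar to the Gaussian width used by Katz-Samuels et al. (2020). Our estimator combines windowed phase estimation (Imai and Hayashi 2009), debiasing by a random offset (van Apeldoorn et al. 2023), and the product windows of Ingham (1934).

## 2 Model

**Notation.** Throughout, $K\ge2$, $\delta\le1/10$ and $\mathcal B=[1/4,3/4]^K$. The letters $c,C$ denote positive universal constants that may change between lines. We write $e_k$ for the $k$th unit vector, and

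$$F_n(\xi)=\Big|\frac1n\sum_{m=0}^{n-1}e^{im\xi}\Big|^2\le\min\Big\{1,\frac{\pi^2}{n^2\xi^2}\Big\}\qquad(|\xi|\le\pi).$$

**Quantum query model.** A query applies $\mathcal O_k$ or its inverse, possibly controlled, for a classically chosen arm $k$. Let $Q_k$ be the number of queries to arm $k$. Other operations are free. Algorithms may use a public random seed, measurements have finitely many outcomes, and no run has infinitely many consecutive operations without a query. A local algorithm starts without shared entanglement and may communicate classically without limit.

Our algorithms work for any unitaries satisfying Eq. (1). For lower bounds, $\mathcal O_k$ is the rotation by $\theta_k=\theta(\mu_k)$, where $\theta(z)=\arcsin\sqrt z$. An algorithm can be run with arbitrary real angles, although it need not be correct for them.

**Convex identification problems.** A problem is a family of disjoint open convex *cells* in $\mathbb R^K$ whose union is dense. The task is to name the cell that contains $\mu$, and algorithms may abstain.

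- An algorithm is *$\delta$-correct* if, on every instance in $[0,1]^K$ that lies in a cell, it names a wrong cell with probability at most $\delta$.
- It *solves* $\mu$ if it names the right cell with probability at least $2/3$.
- It has *budgets* $N_k$ if $Q_k\le N_k$ always holds.

For $\mu$ in a cell $\mathcal C$, define the gaps and the gauge by

$$\Delta_k=\sup\{t:\mu\pm te_k\in\mathcal C\},\qquad \|x\|=\inf\{t>0:\mu+x/t\in\mathcal C\}.$$

The gauge is subadditive and positively homogeneous. It satisfies

$$\mu+x\in\mathcal C\iff\|x\|<1,\qquad\quad \|x\|\le\sum_k|x_k|/\Delta_k. \tag{3}$$

**Best path identification.** Given a family $\mathcal F$ of subsets of arms, the task is to find the set $A^*\in\mathcal F$ that maximizes $\mu(A)=\sum_{k\in A}\mu_k$. The cells are convex, and

$$\Delta_k=\mu(A^*)-\max\{\mu(A):k\in A\triangle A^*\}.$$

Singletons give best arm identification, and $m$-subsets give top $m$ arms identification. If the arms are the links of a network, $\mathcal F$ can be its source-to-destination paths.

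In the *two-path problem*, $K$ is even, $\sigma_k=1$ for half of the arms and $\sigma_k=-1$ for the rest. The task is to find the sign of $G(\mu)=\sum_k\sigma_k\mu_k$. Let $\mathcal I_\Delta=\{\mu\in\mathcal B:|G(\mu)|\ge\Delta\}$.

## 3 Lower Bound

We first collect three tools, then treat entangled algorithms, and finally local ones.

A majority vote over a constant number of runs lets us assume that $L$ exceeds any fixed constant and that solved instances are solved with probability $0.99$. If each run is first cut off at $15Q$ queries, a bound $Q$ on the expected total also becomes a worst-case bound. These reductions change only constants.

### 3.1 Preliminary Lower Bounds

The probability of an event that entails $Q_k\le N$ is a trigonometric polynomial of degree at most $2N$ in $\theta_k$, with values in $[0,1]$ (Beals et al. 2001). Within distance $1/8$ of $[1/4,3/4]$, the function $\theta(z)$ is analytic and $|\theta'|\le2$. So every trigonometric polynomial $f$ of degree at most $2N$ satisfies, in that region,

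$$|f(\theta(z))|\le e^{4N|\operatorname{Im}z|}\sup_{\mathbb R}|f|. \tag{4}$$

Every point of $(0,1)^K$ outside a cell $\mathcal C$ is a limit of points of other cells. By continuity, a $\delta$-correct algorithm names $\mathcal C$ there with probability at most $\delta$.

**Lemma 1** (Two-constants theorem; see Ransford 1995, §4.3). *There is a universal $\kappa\in(0,1)$ with the following property. Let $q$ be analytic on $|t|\le3$ and bounded there by $B\ge1$. If $|q|\le\eta\le1$ on $[1,2]$, then $|q(t)|\le B\eta^\kappa$ for $|t|\le2$.*

**Lemma 2** (Single-arm bound). *If a $\delta$-correct entangled algorithm solves $\mu\in\mathcal B$ and $\Delta_k\le1/24$, then $\mathbb E_\mu[Q_k]\ge cL/\Delta_k$.*

*Proof.* Let $N=6\,\mathbb E_\mu[Q_k]$, and let $p$ be the probability of naming the cell $\mathcal C$ of $\mu$ with $Q_k\le N$. Then $p(\mu)\ge1/2$. For one choice of sign, $\mu\pm t\Delta_ke_k\notin\mathcal C$ for all $t\ge1$. Apply Lemma 1 and Eq. (4) to $q(t)=p(\mu\pm t\Delta_ke_k)$. This gives $1/2\le e^{12N\Delta_k}\delta^\kappa$. □

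The next lemma does for local algorithms what the change of measure of Kaufmann, Cappé, and Garivier (2016) does for classical ones. Its integral is of Paley–Wiener type. A *transcript* consists of the seed and all measurement outcomes.

**Lemma 3** (Change of measure for local algorithms). *Let $\mathbb P_\theta$ be the law of the transcript of a local algorithm with a bounded number of queries. Put $D_k(t)=\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+te_k})$. Then*

$$\mathrm{KL}\big(\mathbb P_\theta\,\|\,\mathbb P_{\theta+(t_1,\dots,t_K)}\big)=\sum_kD_k(t_k),\qquad\int_{-\pi}^{\pi}\frac{D_k(t)}{t^2}\,dt\le2\pi\,\mathbb E_\theta[Q_k].$$

*Proof.* A transcript fixes the operators that each provider applies. Given the seed, its probability is therefore $\prod_kP_k(\theta_k)$, where $P_k\ge0$ is a trigonometric polynomial of degree at most $2Q_k$. Hence $D_k(t)=\mathbb E_\theta\ln\frac{P_k(\theta_k)}{P_k(\theta_k+t)}$. The negative part of this logarithm has expectation at most $1$, so the first claim follows by addition.

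By the Fejér–Riesz theorem, $P_k(\theta_k+t)=|h(e^{it})|^2$ for a polynomial $h$ of degree at most $2Q_k$ with no zeros in the open unit disc. For $|w|\ge1$ and $0<\rho<1$ we have $|1-w|/|\rho-w|\le2/(1+\rho)$, as in Rivlin (1960). With $\mathcal P_\rho$ the Poisson kernel, it follows that

$$\int_{-\pi}^{\pi}\mathcal P_\rho(t)\ln\frac{P_k(\theta_k)}{P_k(\theta_k+t)}\,\frac{dt}{2\pi}=2\ln\left|\frac{h(1)}{h(\rho)}\right|\le4Q_k\ln\frac2{1+\rho}.$$

Take expectations, divide by $1-\rho$, and let $\rho\to1$. Since $D_k\ge0$, Fatou's lemma gives $\int\frac{D_k(t)}{1-\cos t}\frac{dt}{2\pi}\le2\,\mathbb E_\theta[Q_k]$. Finally, use $1-\cos t\le t^2/2$. □

### 3.2 Lower Bounds for Entangled Algorithms

**Theorem 1** (Solvable instances are stable under noise). *Suppose that a $\delta$-correct entangled algorithm with budgets $N_k\ge L$ solves $\mu\in\mathcal B$ in a convex identification problem. Then $\Delta_k\ge c_1L/N_k$ for a universal $c_1>0$. Moreover, every random vector $X$ with independent centered coordinates satisfies*

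$$\mathbb E\|X\|\le C\Big(\frac1L\sum_kN_k^2\operatorname{Var}X_k\Big)^{1/2}. \tag{5}$$

*Proof.* The first claim follows from Lemma 2 if $\Delta_k\le1/24$, and from $N_k\ge L$ otherwise. Let $p$ be the probability of naming the cell $\mathcal C$ of $\mu$. For $v\in\mathbb R^K$, let $\varepsilon v=(\varepsilon_kv_k)_k$, where the $\varepsilon_k$ are independent uniform signs.

**Step 1. Averaging over signs cancels first-order growth.** Let $f$ be a trigonometric polynomial of degree at most $2N$, with $N\ge1$ and $\sup_{\mathbb R}|f|\le1$. The function

$$g(z)=\tfrac12f(\theta(\mu_k+z))+\tfrac12f(\theta(\mu_k-z))$$

is even, and Eq. (4) gives $|g(z)|\le e^{4N|z|}$ for $|z|\le1/8$. If $|z|\le1/(8N)$, the Schwarz lemma gives $|g(z)-g(0)|\le(1+\sqrt e)(8N|z|)^2$. Otherwise $4N|z|\le32N^2|z|^2$. In both cases $|g(z)|\le e^{170N^2|z|^2}$.

Apply this to one coordinate at a time. If all $|v_k|\le1/24$, then $q(t)=\mathbb E\,p(\mu+t\varepsilon v)$ is analytic on $|t|\le3$, and there

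$$|q(t)|\le\exp\Big(1530\sum_kN_k^2v_k^2\Big). \tag{6}$$

**Step 2. Bound the gauge of a random sign vector.** Scale $v$ so that $\sum_kN_k^2v_k^2=\alpha L$ for a small universal $\alpha$. Then $|v_k|\le\sqrt\alpha\le1/24$. Suppose that $\mathbb E\|\varepsilon v\|\ge2$.

By Eq. (3) and the first claim, flipping $\varepsilon_k$ changes $\|\varepsilon v\|$ by at most $2N_k|v_k|/(c_1L)$. The bounded differences inequality gives

$$\mathbb P(\|\varepsilon v\|<1)\le\exp\big(-c_1^2L/(2\alpha)\big)\le\delta.$$

Outside this event, $\mu+t\varepsilon v\notin\mathcal C$ for all $t\ge1$. Thus $0\le q\le2\delta$ on $[1,2]$. Lemma 1 and Eq. (6) now give

$$2/3\le q(0)\le e^{1530\alpha L}(2\delta)^\kappa,$$

which is false for small $\alpha$ and large $L$. So $\mathbb E\|\varepsilon v\|<2$. By homogeneity, every $v$ satisfies $\mathbb E\|\varepsilon v\|\le2\big(\sum_kN_k^2v_k^2/(\alpha L)\big)^{1/2}$.

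**Step 3. Symmetrize.** Let $X'$ be an independent copy of $X$. Since the gauge is convex,

$$\mathbb E\|X\|\le\mathbb E\|X-X'\|=\mathbb E\|\varepsilon(X-X')\|.$$

Apply Step 2 conditionally on $X-X'$, and then use Jensen's inequality. □

Lemma 2 gives the bound $\Omega(L\sum_k\Delta_k^{-1})$ whenever all gaps are at most $1/24$. For paths this is not always tight. The next theorem is proved in Appendix A.1.

**Theorem 2** (Lower bound for best path identification). *For all sufficiently large $\ell$ and all $\Delta\le1/24$, there are a network with $K=3\ell$ links and an instance $\mu\in\mathcal B$ with every gap equal to $\Delta$ such that the following holds. Every family of $\delta$-correct entangled algorithms that solve $\mu$ satisfies*

$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\sum_kQ_k]}{L}\ge c\ln K\sum_k\frac1{\Delta_k}.$$

### 3.3 Lower Bound for Local Algorithms

**Theorem 3** (Lower bound for the two-path problem). *Let $K$ be even and $\Delta\le1/(100\ln K)$. Suppose that a local algorithm is $\delta$-correct on $\mathcal B$ and solves every instance of $\mathcal I_\Delta$ with at most $Q$ expected queries in total. Then*

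$$Q\ge c\,\frac K\Delta\big(\sqrt{KL}+L\ln K\big)=c\,\gamma\,\frac{KL}\Delta.$$

*Proof.* We use the reductions from the start of this section. The box $\mathcal B$ corresponds to angles in $[\pi/6,\pi/3]$, where $d\mu_k/d\theta_k\ge1/2$.

**Step 1. The term $L\ln K$.** Take $\mu_k=1/2+\sigma_k\Delta/K$, so that $G=\Delta$. Fix $t\in[4\Delta/K,4\Delta]$ and let $m=\lceil4\Delta/t\rceil\le\min\{K,8\Delta/t\}$. Shifting any $m$ of the angles by $-\sigma_kt$ gives an instance in $\mathcal B$ with $G<0$. By data processing, the divergence between the two transcript laws is at least $0.99L-\ln2\ge L/2$.

Average the first identity of Lemma 3 over all choices of the $m$ arms. This gives

$$\sum_kD_k(-\sigma_kt)\ge\frac Km\cdot\frac L2\ge\frac{KLt}{16\Delta}.$$

Divide by $t^2$ and integrate over $[4\Delta/K,4\Delta]$. Lemma 3 yields $2\pi Q\ge KL\ln K/(16\Delta)$. This proves the theorem when $L\ge K$, so assume from now on that $L<K$.

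**Step 2. Choose a product prior.** Let $\theta_k=\theta(1/2+2\sigma_k\Delta/K)+\xi_k$. The $\xi_k$ are independent, with density proportional to $F_n^2$ on $[-\pi,\pi]$, so $\mathbb E\xi_k^2\le C/n^2$. Then $\mathbb EG=2\Delta\,\mathbb E\cos2\xi_1$ and $\operatorname{Var}G\le CK/n^2$.

Take $n=\lceil C'\sqrt K/\Delta\rceil$ for a large constant $C'$. Let $E_0$ be the event that all angles lie in $[\pi/6,\pi/3]$. By Chebyshev's inequality, $E=E_0\cap\{\Delta\le G\le3\Delta\}$ has probability at least $0.99$.

Call a transcript *good* if it outputs "$G>0$" and gives $E$ posterior probability at least $1/2$. The transcript is good with probability at least $0.9$.

**Step 3. Each good posterior is spread out.** Fix a good transcript. By the factorization in the proof of Lemma 3, the posterior is a product measure. Its $k$th density is a nonnegative trigonometric polynomial of degree $d\le2Q_k+2n$, so it is at most $(2d+1)/(2\pi)$.

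Condition the posterior on $E_0$. This keeps the coordinates independent and at most doubles each density. Choose $K/2$ arms with $Q_k\le2Q/K$. For these arms, $\sigma_k\mu_k$ has density at most $B=C(Q/K+n)$.

For each chosen arm we use a Bernoulli decomposition (Aizenman et al. 2009). Write $\sigma_k\mu_k$ as its quantile function evaluated at $U_k+b_k/2$, where $U_k$ is uniform on $(0,1/2)$ and $b_k$ is an independent fair bit. Changing $b_k$ from $1$ to $0$ lowers $G$ by at least $1/(2B)$. Hence $m=\lceil8B\Delta\rceil$ such changes lower $G$ by at least $4\Delta$.

**Step 4. Bound the error from below.** Put $\tau=64m/K$, and suppose that $\tau\le1$. Reset each bit to $0$ independently with probability $\tau$. The number of changed bits is binomial with mean $16m$, so it is at least $m$ with probability at least $0.9$. Before the reset, $G\le3\Delta$ held with probability at least $1/2$. After it, $G<0$ holds with probability at least $1/3$.

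The likelihood ratio of the new law to the old one has second moment $(1+\tau^2)^{K/2}$. By Cauchy–Schwarz, $G<0$ has probability at least $\frac19e^{-K\tau^2/2}$ under the old law. Averaging over transcripts gives

$$\delta\ge0.9\cdot\tfrac12\cdot\tfrac19\,e^{-K\tau^2/2}.$$

Thus $m\ge c\sqrt{KL}$. The same bound holds when $\tau>1$, because $L<K$. Since $m\le C(Q\Delta/K+\sqrt K)$ and $L$ is large, we conclude that $Q\ge cK\sqrt{KL}/\Delta$. □

*Remark 1* (The two terms). The term $\sqrt{KL}$ comes from adding up $K$ independent errors. The term $L\ln K$ arises because one link may be off by $\Delta$, or two links by $\Delta/2$, and so on. By Lemma 3, a local algorithm pays separately for each of these $\log_2K$ scales.

## 4 Algorithm

All our local algorithms use the following estimator.

**Lemma 4** (Local estimator). *Let $r\in(0,1]$, $M\ge2$ and $\Lambda\ge1$. There is a one-arm procedure $\mathrm{LE}(r,M,\Lambda)$ that makes $O((\sqrt{M\Lambda}+\Lambda\ln M)/r)$ queries and has the following properties for all means in $[0,1]$.*

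1. *Its output is unbiased and has variance at most $r^2/(M\Lambda)$.*
2. *Let $\hat\mu$ collect the outputs for at most $M$ arms, run independently with radii $r_k$. If $|\Phi(x)-\Phi(x')|\le\sum_k|x_k-x_k'|/r_k$ for all $x,x'$, then $\mathbb P\big(\Phi(\hat\mu)\ge\mathbb E\Phi(\hat\mu)+1\big)\le e^{-\Lambda}$.*

*Proof.* It suffices to treat $r\le c$ and to prove the variance bound $Cr^2/(M\Lambda)$ and the tail bound $\mathbb P(\Phi\ge\mathbb E\Phi+C)\le Ce^{-\Lambda}$. The lemma then follows by running the procedure with $r/C'$ and $\Lambda+C'$.

**Step 1. The window.** Put $\Gamma=\sqrt{M\Lambda}+\Lambda\ln M$ and $J=\lceil\Lambda\rceil$. For $1\le j\le J$, let $t_j=\max\{j/J,1/M\}$. Define

$$f=F_{\lceil\Gamma/r\rceil}^2\prod_{j=1}^JF_{\lceil2\pi/(rt_j)\rceil}.$$

Since $\sum_j1/t_j\le J(1+\ln M)$, the degree $D$ of $f$ is $O(\Gamma/r)$. We have $0\le f\le1=f(0)$. Bernstein's inequality $|f'|\le D$ then gives $\int_{-\pi}^\pi f\ge1/(2D)$.

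Let $\xi$ have density proportional to $f$ on $[-\pi,\pi]$, and let $y=\xi/r$. The density of $y$ is at most

$$C\,\Gamma\,(1+\Gamma|y|)^{-4}\,4^{-\nu(y)},\qquad\nu(y)=\#\{j:t_j\le|y|\}. \tag{7}$$

Hence $\mathbb Ey^2\le C/\Gamma^2$ and $\mathbb P(|y|>1)\le C4^{-J}/M$. Considering $|y|<1/M$ and $|y|\ge1/M$ separately, we also get

$$4^{-\nu(y)}e^{J|y|}\le4e^{J/M}\qquad(|y|\le1). \tag{8}$$

**Step 2. The circuit.** Let $Z$ be the Pauli matrix. The operator $W=Z\mathcal O_k^\dagger Z\mathcal O_k$ has eigenvalues $e^{\pm ix}$, where $\cos x=1-2\mu_k$. Write $f(\xi)=|\sum_{m=0}^Da_me^{im\xi}|^2$.

Prepare a state proportional to $\sum_ma_m|m\rangle$, and apply $W^m$ controlled on $m$. Then measure in the Fourier basis shifted by a uniformly random angle. This takes $2D$ queries, and the outcome $\hat x$ is distributed as $\pm x+\xi$.

Let $\beta=\mathbb E\cos\xi\ge1/2$, and output $\hat\mu_k=(1-\beta^{-1}\cos\hat x)/2$. As $\xi$ is symmetric, we may take the sign to be $+$, and $\mathbb E\cos\hat x=\beta\cos x$. So $\hat\mu_k$ is unbiased. It is an $r$-Lipschitz function of $y$, which gives the variance bound.

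**Step 3. Concentration.** Reveal $y_1,y_2,\dots$ in turn. Given the past, each martingale increment of $\Phi(\hat\mu)$ has the form $X=h(y)-\mathbb Eh(y)$, with $h$ 1-Lipschitz and $h(0)=0$. Thus $|X|\le|y|+C/\Gamma$.

Let $I$ be the indicator of $|y|\le1$. Every real $u$ satisfies $e^uI\le1+u+u^2(1+e^{|u|}I)$. Take $u=JX$, and use Eqs. (7) and (8) together with $J\le C\Gamma$. Conditionally on the past,

$$\mathbb E[e^{JX}I]\le1+C\frac{J^2}{\Gamma^2}e^{J/M}\le1+C\frac JMe^{J/M}\le e^{C_0J/M}$$

for a universal $C_0$. Multiply over the at most $M$ increments and apply Markov's inequality. Adding the probability that some $|y_k|$ exceeds $1$, we get

$$\mathbb P(\Phi\ge\mathbb E\Phi+C_0+1)\le e^{-J}+C4^{-J}.\qquad\square$$

*Remark 2* (Comparison to worst-case estimation). To estimate a sum of $K$ means within $r$, one could estimate each mean within $r/K$. That costs order $KL/r$ queries per arm. Lemma 4 needs only $O((\sqrt{KL}+L\ln K)/r)$.

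### 4.1 Algorithm for Per-arm Budgets

In Algorithm 1, each provider works alone and sends two numbers to the learner. The first numbers select a candidate cell, and the second numbers test it. This avoids a union bound over the cells.

**Algorithm 1: L-Verify: Local estimation and verification**

1. **Input:** the cells, $\delta$, and budgets $N_k\ge L$.
2. Set $r_k\leftarrow c_2L/N_k$ for a small universal constant $c_2$.
3. Each provider $k$ runs $\mathrm{LE}(r_k,K,L+1)$ twice and reports the results $\hat\mu_k$ and $\hat\mu_k'$.
4. Let $\hat{\mathcal C}$ be the cell that contains $\hat\mu$. Abstain if there is none.
5. **Output** $\hat{\mathcal C}$ if $\hat\mu'\pm r_ke_k\in\hat{\mathcal C}$ for every $k$ and both signs. Otherwise abstain.

**Theorem 4** (Main theorem). *For every convex identification problem, every $\delta\le1/10$ and all budgets $N_k\ge L$, L-Verify is local, non-adaptive and $\delta$-correct. It makes*

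$$O\Big(\big(\sqrt{K/L}+\ln K\big)N_k\Big)$$

*queries to arm $k$. If some $\delta$-correct entangled algorithm with budgets $N_k$ solves $\mu\in\mathcal B$, then L-Verify names the cell of $\mu$ with probability at least $1-\delta$.*

*Proof.* **Query Complexity:** This follows from Lemma 4 and the choice of $r_k$.

**Correctness:** Let $\lambda$ be the true instance. Condition on $\hat\mu$, and suppose that $\lambda\notin\hat{\mathcal C}$. There is a vector $a\ne0$ with $a\cdot x<a\cdot\lambda$ for all $x\in\hat{\mathcal C}$. Scale it so that $\max_k|a_k|r_k=1$. If Line 5 accepts, then $a\cdot\hat\mu'+1<a\cdot\lambda$. By Lemma 4 with $\Phi(x)=-a\cdot x$, this has probability at most $\delta$.

**Success:** Take $c_2\le c_1/4$. Theorem 1 then gives $r_k\le\Delta_k/4$. By Lemma 4, $N_k^2\operatorname{Var}\hat\mu_k\le c_2^2L/K$. So Eq. (5) gives $\mathbb E\|\hat\mu-\mu\|\le Cc_2\le1/4$ when $c_2$ is small enough.

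By Eq. (3), the function $\Phi(x)=4\|x-\mu\|$ meets the condition of Lemma 4. Therefore $\|\hat\mu-\mu\|$ and $\|\hat\mu'-\mu\|$ are both below $1/2$, except with probability $2e^{-L-1}<\delta$. In that case $\hat{\mathcal C}$ is the right cell, and $\|\hat\mu'\pm r_ke_k-\mu\|<3/4$ for every $k$. So Line 5 accepts. □

To show that the factor is optimal, we need an entangled algorithm for two paths. It follows the sensor network protocols cited in Section 1.2.

**Proposition 1.** *For even $K$ and $\Delta\le1/(100\ln K)$, there is a $\delta$-correct entangled algorithm for the two-path problem that has budgets $N_k=O(L/\Delta)$ and solves every instance of $\mathcal I_\Delta$.*

*Proof.* The unitary $\mathcal O_k^\dagger Z\mathcal O_k$ block-encodes the scalar $1-2\mu_k$. Hamiltonian simulation implements $e^{it(1-2\mu_k)}$ within error $\eta$ using $O(|t|+\ln(1/\eta))$ queries (Gilyén et al. 2019).

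Prepare a uniform superposition over $0\le m<\lceil CK/\Delta\rceil$. Controlled on $m$, apply this simulation to every arm with $t=-m\sigma_k/(2K)$ and $\eta=c/K$. This takes $O(1/\Delta)$ queries per arm, and the total phase is $e^{imG/K}$. Since $|G/K|\le1/2$, a Fourier measurement gives $G$ within $\Delta/4$ with probability at least $0.8$.

Take the median of $O(L)$ runs. Output its sign if its magnitude exceeds $\Delta/2$, and abstain otherwise. □

*Remark 3* (Optimality of Theorem 4). By Theorem 3, any local algorithm for the same task needs $\Omega(\gamma\sum_kN_k)$ queries. This holds even if it communicates and reallocates its queries freely. The factor in Theorem 4 is thus optimal, up to a universal constant, for every $K$ and $\delta$. For odd $K$, add one irrelevant arm.

### 4.2 Algorithms for Total Budgets

An entangled algorithm may also decide during its run how to divide a total budget among the arms. The next theorem is proved in Appendix A.2.

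**Theorem 5** (Adaptive allocation).

*(a) For every convex identification problem and every $Q\ge KL$, there is a $\delta$-correct local algorithm that makes $O((K/L+\ln K)Q)$ queries. It solves every $\mu\in\mathcal B$ that some $\delta$-correct entangled algorithm solves with at most $Q$ expected queries.*

*(b) For every entangled algorithm that makes at most $Q$ queries, whatever its task, there is a local algorithm that makes $O(\sqrt K\,Q)$ queries. On every $\mu\in\mathcal B$, its output is within total variation distance $1/100$ of the entangled algorithm's output on the rotation oracles.*

By Theorem 3 and Proposition 1, part (a) is tight for $L\ge K/\ln K$, and part (b) is tight.

### 4.3 Algorithm for Best Path Identification

Algorithm 2 carries the batched elimination of X. Wang et al. (n.d.) from single arms to arbitrary families of subsets.

**Algorithm 2: L-Elim: Local elimination**

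1. **Input:** $\mathcal F$ and $\delta$. **Initialize** $\mathcal A\leftarrow\mathcal F$ and $j\leftarrow1$.
2. **while** $|\mathcal A|>1$ **do**
   - Let $U$ be the set of arms that lie in some but not all members of $\mathcal A$.
   - For each $k\in U$, obtain $\hat\mu_k$ from $\mathrm{LE}(2^{-j},K,\ln(4j^2|\mathcal F|/\delta))$.
   - Remove every $A$ with $\hat\mu(A\cap U)\le\max_{A'\in\mathcal A}\hat\mu(A'\cap U)-2^{-j}$.
   - Set $j\leftarrow j+1$.
3. **Output** the remaining set.

**Theorem 6** (Query complexity upper bound of Algorithm 2). *Let $\mu\in[0,1]^K$ have a unique best set $A^*$. Put $\bar\Delta_k=\min\{\Delta_k,1\}$ and $L_k=\ln(|\mathcal F|/\delta)+\ln\ln(e/\bar\Delta_k)$. With probability at least $1-\delta$, L-Elim outputs $A^*$ after*

$$O\Big(\sum_k\frac{\sqrt{KL_k}+L_k\ln K}{\bar\Delta_k}\Big)$$

*queries.*

*Proof.* **Correctness:** Suppose that $A^*\in\mathcal A$ in batch $j$. For $A\in\mathcal A$, the difference $\mu(A)-\mu(A^*)$ is a sum over $U$ with coefficients in $\{0,\pm1\}$. By Lemma 4, all these differences are estimated with error below $2^{-j}$, except with probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$. When no estimate fails, $A^*$ is never removed.

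**Query Complexity:** On the same event, batch $j$ removes every $A$ with $\mu(A^*)-\mu(A)\ge2^{1-j}$. So arm $k$ is queried only in batches with $2^j\le4/\bar\Delta_k$. Summing the costs from Lemma 4 over these batches gives the bound. □

*Remark 4* (Optimality of Theorem 6). For gaps at most $1$, the bound is $O(L\ln K\sum_k\Delta_k^{-1})$ as $\delta\to0$. By Theorem 2, this is optimal in the worst case over networks, even among entangled algorithms.

Now suppose that $\mu\in\mathcal B$, that all gaps are at most $1/24$, and that $1/\delta$ is at least both $|\mathcal F|$ and $\ln(1/\min_k\Delta_k)$. By Lemma 2, the bound is then within $O(\gamma)$ of the expected cost of every $\delta$-correct entangled algorithm that solves $\mu$, however it allocates its queries.

*Remark 5* (Comparison to classical oracles). Classically, the best arm complexity $L\sum_k\Delta_k^{-2}$ does not extend to paths. Two disjoint paths already need $\Omega(K)$ times that many samples (L. Chen et al. 2017). At high confidence, the quantum complexity $L\sum_k\Delta_k^{-1}$ extends to every network with a loss of only $\ln K$.

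## 5 Future Directions

The second row of Table 1 is not tight when $L$ is much smaller than $K/\ln K$. We do not know whether the factor $\gamma$ suffices against adaptive allocation in every convex problem. It is also open how the factor decreases when the providers share a limited amount of entanglement.

## References

Aizenman, M.; Germinet, F.; Klein, A.; and Warzel, S. 2009. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, 143.

van Apeldoorn, J.; Cornelissen, A.; Gilyén, A.; and Nannicini, G. 2023. Quantum tomography using state-preparation unitaries. In *SODA*.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4).

Chen, L.; Gupta, A.; Li, J.; Qiao, M.; and Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*.

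Chen, S.; Lin, T.; King, I.; Lyu, M. R.; and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. In *NeurIPS*.

Eldredge, Z.; Foss-Feig, M.; Gross, J. A.; Rolston, S. L.; and Gorshkov, A. V. 2018. Optimal and secure measurement protocols for quantum sensor networks. *Physical Review A*, 97: 042337.

Gilyén, A.; Su, Y.; Low, G. H.; and Wiebe, N. 2019. Quantum singular value transformation and beyond. In *STOC*.

Hu, M.; Hu, J.-Q.; and Zhou, E. 2026. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132.

Imai, H.; and Hayashi, M. 2009. Fourier analytic approach to phase estimation. arXiv:0810.5602.

Ingham, A. E. 1934. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9.

Karnin, Z. 2016. Verification based solution for structured MAB problems. In *NeurIPS*.

Katz-Samuels, J.; Jain, L.; Karnin, Z.; and Jamieson, K. 2020. An empirical process approach to the union bound. In *NeurIPS*.

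Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best arm identification in multi-armed bandit models. *JMLR*, 17.

Liu, C.; and Wang, Q. 2026. Quantum composite hypothesis testing with small error. arXiv:2611.39646.

Liu, M.; Li, Z.; and Lui, J. C. S. 2026. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Mande, N. S.; and de Wolf, R. 2023. Tight bounds for quantum phase estimation and related problems. arXiv:2305.04908.

Proctor, T. J.; Knott, P. A.; and Dunningham, J. A. 2018. Multiparameter estimation in networked quantum sensors. *Physical Review Letters*, 120: 080501.

Qian, K.; Eldredge, Z.; Ge, W.; et al. 2019. Heisenberg-scaling measurement protocol for analytic functions with quantum sensor networks. *Physical Review A*, 100: 042304.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

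Rivlin, T. J. 1960. On the maximum modulus of polynomials. *American Mathematical Monthly*, 67.

Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. In *AAAI*.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. n.d. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2025. Quantum best arm identification with quantum oracles. In *AAAI*.

Wehner, S.; Elkouss, D.; and Hanson, R. 2018. Quantum internet: A vision for the road ahead. *Science*, 362(6412).

# Supplementary Material

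## A Deferred Proofs

### A.1 Proof of Theorem 2

**The instance.** The network has two disjoint routes of $\ell$ hops. The first has one link per hop, and the second has two parallel links per hop. All means are $1/2$, except that one link of the first route has mean $1/2+\Delta$. Every gap is $\Delta$.

For $z\in\mathbb C^\ell$, let $\mu[z]$ be obtained by adding $z_k$ and $-z_k$ to the two parallel links of hop $k$. If $z$ is real and $\sum_k|z_k|>\Delta$, then the first route is not optimal in $\mu[z]$.

Let $Q$ be six times the expected number of queries at $\mu$. With probability at least $1/2$, the algorithm names the first route within $Q$ queries. So there is a vector of query counts, with sum at most $Q$, such that the probability $p$ of naming the first route with exactly these counts satisfies $p(\mu)\ge\frac12(Q+1)^{-K}$. Let $n_k$ be the combined count of the two parallel links of hop $k$.

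**A complex perturbation.** We use the standard example showing that harmonic conjugation is unbounded on $L^1$. For $\rho=1-1/\ell$, $h>0$ and $|\zeta|\le1$, put

$$z_k(\zeta)=\frac{ih}\ell\cdot\frac{w_k}{1-w_k},\qquad w_k=\rho\zeta e^{2\pi ik/\ell}.$$

Then $z(0)=0$ and $|z_k|\le h$. For $|\zeta|=1$, write $w_k=\rho e^{i\phi_k}$ and $z_k=x_k+iy_k$. We have

$$y_k=\frac h{2\ell}\big(\mathcal P_\rho(\phi_k)-1\big),\qquad|x_k|=\frac h\ell\cdot\frac{\rho\,|\sin\phi_k|}{|1-w_k|^2}.$$

These formulas give three bounds.

- The average of $|y_k|$ over $|\zeta|=1$ is at most $h/\ell$.
- Since $\sum_k\mathcal P_\rho(\phi_k)=\ell\,\mathcal P_{\rho^\ell}(\ell\phi_1)\le3\ell$, we have $\sum_k|y_k|\le2h$.
- Since $|x_k|\ge ch/(\ell|\phi_k|)$ when $1/\ell\le|\phi_k|\le1$, we have $\sum_k|x_k|\ge c_3h\ln\ell$ for a universal $c_3>0$.

Take $h=2\Delta/(c_3\ln\ell)$. For large $\ell$ we have $4h\le1/8$, and $\sum_k|x_k+ty_k|\ge2\Delta-4h>\Delta$ for all $t\in[1,2]$.

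**Conclusion.** Apply Lemma 1 and Eq. (4) to $q(t)=p(\mu[x+ty])$ at $t=i$. This gives

$$\ln|p(\mu[z(\zeta)])|\le-\kappa L+12\sum_kn_k|y_k|\qquad(|\zeta|=1).$$

The left side is subharmonic in $\zeta$. Averaging over the circle yields

$$\kappa L\le12Qh/\ell+K\ln(Q+1)+\ln2.$$

Hence $\liminf_{\delta\to0}Q/L\ge\kappa\ell/(12h)\ge cK\ln K/\Delta$. □

### A.2 Proof of Theorem 5

**Part (a).** By Lemma 2 and $Q\ge KL$, every instance in question satisfies $\sum_k1/\Delta_k\le H:=CQ/L$. The local algorithm has three steps.

1. Run $\mathrm{LE}(1/(100H),2,1)$ on each arm to get $\hat\mu$. Let $\hat{\mathcal C}$ be its cell and $\hat\Delta_k$ its gaps. Abstain if there is no such cell.
2. Set $r_k=\min\{\hat\Delta_k/100,1\}$. Abstain if $\sum_k1/r_k>200H+K$.
3. With $M=\max\{K,\lceil K^2/L\rceil\}$, run $\mathrm{LE}(r_k,M,L)$ on each arm to get $\hat\mu'$. Apply Line 5 of Algorithm 1.

The cost is $O((K+L\ln K)H)$. The algorithm is $\delta$-correct by the separation argument in the proof of Theorem 4.

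With probability at least $0.98$, we have $\sum_k|\hat\mu_k-\mu_k|/\Delta_k\le1/2$. Eq. (3) then shows that $\hat{\mathcal C}$ is the right cell and that $\hat\Delta_k\ge\Delta_k/2$. So the second step does not abstain. The point $2\mu-\hat\mu$ also lies in the cell, and taking midpoints with it gives $\Delta_k\ge\hat\Delta_k/2$. Thus $r_k\le\Delta_k/50$.

Each $\hat\mu_k'$ has standard deviation at most $r_k/K$. By Eq. (3), $\mathbb E\|\hat\mu'-\mu\|\le1/50$. So the third step accepts with probability at least $0.96$, and the algorithm solves $\mu$.

**Part (b).** The learner simulates the entangled algorithm classically. Queries number $2^j,\dots,2^{j+1}-1$ to arm $k$ form *epoch* $(k,j)$. When an epoch opens, provider $k$ supplies a fresh estimate from $\mathrm{LE}(1/n_j,2,1)$, where $n_j=2^{2j/3}R$ and $R\ge1$ is chosen below. Throughout the epoch, the learner uses the rotation for this estimate, clipped to $[0,1]$.

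Let $f$ be a trigonometric polynomial of degree at most $2N$, bounded by $1$. Let $g(z)=f(\theta(\mu_k+z))$, with the argument clipped to $[0,1]$ for real $z$. Then

$$|g(z)-g(0)-g'(0)z|\le CN^2z^2\qquad(z\in\mathbb R).$$

For $|z|\le1/(8N)$, this follows from Eq. (4) and the Schwarz lemma. For larger $|z|$, it follows from $|g|\le1$ and the Cauchy estimate $|g'(0)|\le CN$. Because the estimate is unbiased, using it in epoch $(k,j)$ changes the conditional probability of any event by at most $C4^j/n_j^2$.

Consider hybrids in which the first $m$ epochs to open use estimates and all later epochs use the true means. Up to the opening of the $m$th epoch, hybrids $m-1$ and $m$ both agree with the full simulation. Telescoping bounds the total variation distance by

$$C\,\mathbb E\sum_{\text{opened }(k,j)}\frac{4^j}{n_j^2}=\frac C{R^2}\,\mathbb E\sum_{\text{opened }(k,j)}2^{2j/3}.$$

In every run, Hölder's inequality gives

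$$\sum_{\text{opened }(k,j)}2^{2j/3}\le C\sum_kQ_k^{2/3}\le CK^{1/3}Q^{2/3}.$$

Take $R=C'K^{1/6}Q^{1/3}$ for a large constant $C'$. The distance is then at most $1/100$, and the number of queries is $O(RK^{1/3}Q^{2/3})=O(\sqrt K\,Q)$. □
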